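# A Short Proof of Convergence and Generalization for Scaled Deep ResNets in the Mean-Field Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Liu, Lu, Chrysos and Cevher (2024) state two main theorems on scaled ResNets of infinite depth and width. The first gives linear convergence of the gradient flow, with a uniform bound on the Kullback–Leibler (KL) divergence from initialization. The second gives a test error of order $1/\sqrt n$. We give short proofs of both. For the first, one change-of-variables lemma bounds the movement of the neurons and the KL divergence together, under a weaker condition on the scaling. For the second, the separation assumption on the data reduces the claim to a union bound and yields the rate $1/n$. We also prove Rademacher bounds without separation, and show by an example that the dependence on the teacher asserted in the original appendix needs correction.

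## 1 Introduction

A ResNet of infinite depth and width is an ordinary differential equation (ODE) whose vector field is an average over neurons. Training moves the distribution of these neurons. Chen et al. (2024), henceforth [C24], study this model with Gaussian initialization and a large output scale. Their Theorem 4.7 controls the training loss and the KL divergence, and their Theorem 4.9 controls the test error.

The argument in [C24] works with densities. It uses Wasserstein stability of the ODE, an entrywise perturbation bound for a Gram matrix, two differential inequalities for the KL divergence, and two transport inequalities. Generalization then goes through Donsker–Varadhan duality and a limit of regularized problems. This suggests a question:

<center><i>How much of this machinery do the two theorems need?</i></center>

We show that following individual neurons and counting support points is enough. Our contributions are as follows.

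- We prove Theorem 4.7 of [C24] from one lemma on Gaussian measures and one stopping time (Theorem 4.3). The required output scale drops from $(n/\Lambda)^2$ to $(n/\Lambda)^{3/2}$, where $\Lambda$ is a lower bound on the eigenvalues of the initial Gram matrix.
- We prove Theorem 4.9 of [C24], under its stated assumptions, for every network that fits the training data (Theorem 4.4).
- As a supplement, we examine what remains when the data are not separated (Theorem 4.5 and Proposition 4.6). The two main proofs do not use this part.

No result of [C24] is used.

## 2 Related Work

### 2.1 Infinite-width, infinite-depth ResNets

The mean-field ODE model and its adjoint calculus are developed by Lu et al. (2020) and Ding et al. (2022). Barboni et al. (2024) prove well-posedness and local convergence for a closely related model. E et al. (2022), Marion (2023) and Huang et al. (2026) bound the complexity of residual networks and flows under norm constraints. From E et al. we borrow two devices for Theorem 4.5: averaging the outer weight given the inner weights, and tracking Rademacher complexity along the depth.

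### 2.2 NTK analysis

Our stopping time is the usual one from lazy training (Du et al., 2019; Chizat et al., 2019), and it also appears in [C24]. Perturbing the least singular value of the Jacobian, in place of the entries of the Gram matrix, is likewise standard (Oymak and Soltanolkotabi, 2019).

### 2.3 Mean-field analysis

The closest work besides [C24] is its two-layer predecessor, Chen et al. (2020), from which we take the mixture used in Theorem 4.5. Both papers differentiate the KL divergence in time and use a third derivative of the activation. We instead use the entropy identity behind the proofs of the Gaussian transport inequality by Talagrand (1996) and Cordero-Erausquin (2002). Those proofs discard a nonnegative Jacobian term. We bound that term from above.

## 3 The Continuous ResNet

### 3.1 Problem setting

Inputs $x_1,\dots,x_n\in\mathbb R^d$ are drawn independently from $\mu$ and have labels $y_i=y(x_i)$. For a predictor $f$, put

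$$
\Delta_i=f(x_i)-y_i,\qquad \widehat L=\frac1{2n}\sum_i\Delta_i^2,\qquad L_{0-1}(f)=\mu\{yf<0\}.
$$

We call $f$ an *interpolant* if $\widehat L=0$.

We write $|\cdot|$ for Euclidean and operator norms, $\|\cdot\|_2$ for the $L^2$ norm of a random vector, and $\gamma$ for the standard Gaussian measure in any dimension. Set $\bar z=(z,1)$ and $\bar w=(w,b)$. The letter $C$ denotes constants that depend only on $d$ and on the constants $\alpha,C_1$ introduced below.

### 3.2 ResNets in the infinite depth and width limit

The parameters are a probability measure $\tau$ and a measurable family $\nu=(\nu^s)_{s\in[0,1]}$ of probability measures, with bounded second moments. Given scales $\alpha,\beta>0$, the network is

$$
\partial_sZ_\nu(x,s)=\alpha\int\sigma(Z_\nu(x,s),\theta)\,d\nu^s(\theta),\qquad Z_\nu(x,0)=x,
$$

$$
f_{\tau,\nu}(x)=\beta\int h(Z_\nu(x,1),\omega)\,d\tau(\omega).
$$

For families, $\mathcal W_2$ is the supremum over $s$ of the layerwise Wasserstein distances, while $\mathrm{KL}$ and $\chi^2$ are integrated over $s$.

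**Parameter evolution.** Write $Z_i(s)=Z_\nu(x_i,s)$, and define the adjoint $p_i$ by

$$
\partial_sp_i^\top=-\alpha\,p_i^\top\int\nabla_z\sigma(Z_i,\theta)\,d\nu^s,\qquad p_i(1)=\int\nabla_zh(Z_i(1),\omega)\,d\tau .
$$

The gradient flow is

$$
\partial_t\tau_t+\nabla\cdot(\tau_tv_t)=0,\qquad \partial_t\nu_t^s+\nabla\cdot(\nu_t^sv_t^s)=0, \tag{1}
$$

with velocities computed at $(\tau_t,\nu_t)$:

$$
v_t(\omega)=-\frac\beta n\sum_i\Delta_i\nabla_\omega h(Z_i(1),\omega),\qquad
v_t^s(\theta)=-\frac{\alpha\beta}n\sum_i\Delta_i\nabla_\theta\sigma(Z_i(s),\theta)^\top p_i(s). \tag{2}
$$

As in [C24], we assume that a solution exists. By this we mean a $\mathcal W_2$-continuous curve satisfying (1) in the sense of distributions.

### 3.3 Assumptions

These are the three assumptions of [C24], with fixed constants $C_{\max}<1$ and $C_1$.

**Assumption 3.1 (Data).** For independent $x,x'\sim\mu$, almost surely:

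- (a) $|x|=1$ and $|y(x)|\le1$;
- (b) if $x\ne x'$, then $\langle x,x'\rangle\le C_{\max}$.

**Assumption 3.2 (Initialization).** The measures $\tau_0$ and $\nu_0^s$, $s\in[0,1]$, are standard Gaussian.

**Assumption 3.3 (Activation).** For $\theta=(u,\bar w)\in\mathbb R^{2d+1}$ and $\omega=(a,\bar w)\in\mathbb R^{d+2}$,

$$
\sigma(z,\theta)=u\,\sigma_0(\bar w\cdot\bar z),\qquad h(z,\omega)=a\,\sigma_0(\bar w\cdot\bar z),
$$

where $|\sigma_0(t)|\le C_1\max(|t|,1)$ and $|\sigma_0'|,|\sigma_0''|\le C_1$.

## 4 Main results

### 4.1 Gram Matrix and Minimum Eigenvalue

We first pass from measures to neurons. The proof is in Appendix C.1.

**Lemma 4.1.** *Under Assumptions 3.1(a), 3.2 and 3.3, let $\omega_t$ and $\theta_t^s$ follow the velocities (2), starting from standard Gaussian vectors $\omega_0$ and $\theta_0$. Then $\omega_t\sim\tau_t$, $\theta_t^s\sim\nu_t^s$, and*

$$
\frac{d\widehat L}{dt}=-\|\dot\omega_t\|_2^2-\int_0^1\|\dot\theta_t^s\|_2^2\,ds .
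$$

Only one Gram matrix is needed. It is indexed by the distinct training inputs:

$$
G_{ij}=\mathbb E\,\langle\nabla_\omega h(x_i,\omega_0),\nabla_\omega h(x_j,\omega_0)\rangle .
$$

This is $G_2(\tau_0,\nu_0)$ in [C24]. The next lemma is proved in Appendix C.2.

**Lemma 4.2.** *Under Assumption 3.1, the support of $\mu$ has at most*

$$
N=\Big(1+\sqrt{2/(1-C_{\max})}\Big)^d
$$

*points. If Assumption 3.3 also holds and $\sigma_0$ is not affine, then $\lambda_{\min}(G)$ is bounded below by a positive constant depending only on $d$, $C_{\max}$ and $\sigma_0$.*

**Remark.** For affine $\sigma_0$ the rank of $G$ is at most $d+1$. Nonlinearity is therefore implicit in the corresponding Lemma 4.3 of [C24].

### 4.2 KL divergence between Trained network and Initialization

**Theorem 4.3 (Convergence).** *Let $(\tau_t,\nu_t)$ solve (1) under Assumptions 3.1(a), 3.2 and 3.3, and let $0<\Lambda\le\lambda_{\min}(G)$. There are constants $C_0,C_{\rm KL}$, depending only on $d,\alpha,C_1$, with the following property. If $\beta\ge C_0(n/\Lambda)^{3/2}$ and $\bar\beta=\beta/n$, then for all $t\ge0$,*

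$$
\widehat L(\tau_t,\nu_t)\le e^{-\frac{\beta^2\Lambda}{2n}t}\,\widehat L(\tau_0,\nu_0),
$$

$$
\mathrm{KL}(\tau_t\|\tau_0)\le\frac{C_{\rm KL}}{\Lambda^2\bar\beta^2},\qquad
\sup_s\mathrm{KL}(\nu_t^s\|\nu_0^s)\le\frac{C_{\rm KL}}{\Lambda^2\bar\beta^2}.
$$

*Moreover, $(\tau_t,\nu_t)$ converges in $\mathcal W_2$ to an interpolant.*

The proof is in Appendix C.3.

**Remark.** This contains Theorem 4.7 of [C24]. The hypothesis there is $\bar\beta>4\sqrt{C_{\rm KL}}/(\Lambda r_{\max})$, where $r_{\max}\le\Lambda/(4nC_G)$ and $C_G$ is a constant. It implies $\beta>16C_G\sqrt{C_{\rm KL}}\,(n/\Lambda)^2$. Since $\Lambda\le G_{11}\le C$, our hypothesis follows once $C_{\rm KL}$ is taken large enough. The original proof also uses bounds on $\sigma_0'''$ and $(t\sigma_0'(t))'$, which Assumption 3.3 does not provide. Ours needs neither.

### 4.3 Generalization and Rademacher Complexity Bounds

Theorem 4.9 of [C24] concerns labels produced by a teacher,

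$$
y(x)=\int h(Z_{\nu_y}(x,1),\omega)\,d\tau_y(\omega), \tag{3}
$$

and a network $(\tau_\star,\nu_\star)$. The appendix of [C24] takes this network to be an interpolant of least KL divergence. The next theorem covers that choice, as well as the limit of the gradient flow. It is proved in Appendix C.4.

**Theorem 4.4 (Generalization).** *Under Assumption 3.1, for any $\beta>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$ every interpolant $f$ satisfies*

$$
L_{0-1}(f)\le\min\Big\{1,\frac{N+\log(1/\delta)}n\Big\}\le\sqrt{\frac Nn}+6\sqrt{\frac{\log(2/\delta)}{2n}} .
$$

**Remark.** This gives Theorem 4.9 of [C24], with $C_{\max}$ treated as a fixed constant, as it is in their $\Lambda(d)$. Neither (3) nor a large $\beta$ is needed.

The proof is short because Assumption 3.1(b) is strong: it forces finite support. We therefore also give bounds that do not involve $C_{\max}$. They depend on

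$$
D=\chi^2(\tau_y\|\tau_0)+\chi^2(\nu_y\|\nu_0),
$$

and they require $D<\infty$ and labels $\pm1$, as does the proof in [C24].

**Theorem 4.5 (Without separation).** *Suppose that Assumptions 3.1(a), 3.2 and 3.3 hold, that (3) holds with $y=\pm1$ almost surely and $D<\infty$, and that $\beta\ge1$. Each of the following holds with probability at least $1-\delta$.*

*(i) If $\nu_y=\nu_0$ and $\beta^2\ge D$, every interpolant $f$ minimizing $\mathrm{KL}(\tau\|\tau_0)+\mathrm{KL}(\nu\|\nu_0)$ satisfies*

$$
L_{0-1}(f)\le C\Big(\sqrt{\frac Dn}+\frac D\beta\Big)+\sqrt{\frac{\log(1/\delta)}{2n}} .
$$

*(ii) For arbitrary $\nu_y$, every interpolant $f$ minimizing $\beta^2\chi^2(\tau\|\tau_0)+\chi^2(\nu\|\nu_0)$ satisfies*

$$
L_{0-1}(f)\le Ce^{CD}\sqrt{\frac Dn}+\sqrt{\frac{\log(1/\delta)}{2n}} .
$$

The proof is in Appendix C.5. For $\beta\ge\sqrt{Dn}$, the first term in (i) is $C\sqrt{D/n}$.

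The appendix of [C24] arrives at this term for every $\nu_y$. Its Lemma C.13 mixes both teacher measures with the initialization and evaluates $f_{\tau,\nu}$ as though it were jointly affine in $(\tau,\nu)$. That step is valid when $\nu_y=\nu_0$. In general it is not, and the conclusion fails too, as we prove in Appendix C.6.

**Proposition 4.6.** *Let $d=3$, $\alpha=72$ and $\sigma_0(t)=t+\cos t$. For every large $n$ there are $2n$ unit vectors on which every pattern of signs is realized by a teacher with $D\le2\sqrt n$. If $\mu$ is uniform on these vectors, then for any learning rule one of these teachers gives $\mathbb E\,\mu\{yf\le0\}\ge1/4$.*

**Remark.** Here a zero output counts as an error, as it does in the ramp loss that [C24] bounds. Since $\sqrt{D/n}\to0$ in this example, no argument can bound that loss with the term $C\sqrt{D/n}$ for all teachers. Nor can the constant in front of $1/\sqrt n$ be independent of both $C_{\max}$ and the teacher.

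## 5 Conclusion

The convergence theorem of [C24] follows from one estimate on the flow of a Gaussian measure, and its generalization theorem follows from a union bound. Without separation, the rate $1/\sqrt n$ persists in the two settings of Theorem 4.5. We leave one extension open: whether, without separation and with $\nu_y\ne\nu_0$, the interpolant of least KL divergence attains this rate with some larger function of $D$ as its constant.

## A Overview of Appendix

- **Appendix B** contains the bounds on one neuron and the lemma on Gaussian flows.
- **Appendices C.1–C.4** prove the two main theorems.
- **Appendices C.5–C.6** prove the supplementary results without separation.

## B Useful Estimations

### B.1 Estimation of $\sigma$

The derivatives of $\sigma$ in $u$, $\bar w$ and $z$ are $\sigma_0I$, $\sigma_0'u\bar z^\top$ and $\sigma_0'uw^\top$, with the activation evaluated at $\bar w\cdot\bar z$. Assumption 3.3 gives, for all $z$,

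$$
|\sigma|\le C(1+|z|)(1+|\theta|)^2,\qquad|\nabla_z\sigma|\le C|\theta|^2 . \tag{4}
$$

Differentiating once more gives, for $|z|\le R$,

$$
|\nabla_\theta\sigma|+|\nabla_\theta^2\sigma|\le C_R(1+|\theta|),\qquad|\nabla_z\nabla_\theta\sigma|\le C_R(1+|\theta|)^2 . \tag{5}
$$

The same bounds hold for $h(z,\omega)$.

### B.2 Estimation of a Gaussian flow

**Lemma B.1.** *Let $v_t(\theta)$ be a continuous vector field on $[0,T]\times\mathbb R^k$, differentiable in $\theta$. Suppose that, for a continuous function $\kappa$,*

$$
|v_t(\theta)|+|\nabla v_t(\theta)|\le\kappa(t)(1+|\theta|),\qquad A:=\int_0^T\kappa(t)\,dt<1 .
$$

*Then its flow $\Phi_t$ satisfies*

$$
|\Phi_T(\xi)-\xi|\le2A(1+|\xi|),\qquad\mathrm{KL}\big((\Phi_T)_\#\gamma\,\|\,\gamma\big)\le c_kA^2,
$$

*where $c_k$ depends only on $k$.*

*Proof.* Grönwall's inequality gives $1+|\xi|+|\Phi_t(\xi)-\xi|\le e^A(1+|\xi|)$. This proves the first claim, and it shows that $1+|\Phi_t(\xi)|\le3(1+|\xi|)$.

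Suppose for now that $v$ is smooth in $\theta$. Put

$$
J_t=\nabla\Phi_t(\xi),\qquad M_t=\nabla v_t(\Phi_t(\xi)),\qquad B=3A(1+|\xi|).
$$

Then $\dot J_t=M_tJ_t$ and $\int_0^T|M_t|\,dt\le B$, so $|J_t-I|\le e^B-1\le Be^B$. Liouville's formula reads $\log\det J_T=\int_0^T\operatorname{tr}M_t\,dt$. Hence

$$
\operatorname{tr}(J_T-I)-\log\det J_T=\int_0^T\operatorname{tr}\big(M_t(J_t-I)\big)\,dt\le kB^2e^B .
$$

Let $\xi\sim\gamma$. Gaussian integration by parts gives $\mathbb E[\xi\cdot(\Phi_T-\xi)]=\mathbb E\operatorname{tr}(J_T-I)$. It applies because both integrands grow at most exponentially in $|\xi|$. By a change of variables,

$$
\begin{aligned}
\mathrm{KL}\big((\Phi_T)_\#\gamma\,\|\,\gamma\big)
&=\mathbb E\big[\tfrac12|\Phi_T|^2-\tfrac12|\xi|^2-\log\det J_T\big]\\
&=\mathbb E\big[\tfrac12|\Phi_T-\xi|^2+\operatorname{tr}(J_T-I)-\log\det J_T\big]\\
&\le A^2\,\mathbb E\big[(1+|\xi|)^2\big(2+9ke^{3(1+|\xi|)}\big)\big]=:c_kA^2 .
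\end{aligned}
$$

For general $v$, mollify in $\theta$ at a small scale $\epsilon$. The hypothesis then holds with $(1+\epsilon)\kappa$. Since $v$ is locally Lipschitz, the flows converge pointwise as $\epsilon\to0$. The bound passes to the limit because KL is weakly lower semicontinuous. ∎

## C Main Results

### C.1 Gradient Flow

We use the method of characteristics (Ambrosio et al., 2008, Proposition 8.1.8). Suppose that a weakly continuous curve of probability measures $\rho_t$ solves $\partial_t\rho_t+\nabla\cdot(\rho_tv_t)=0$ on $[0,T]$. Suppose also that $v_t$ is locally bounded and locally Lipschitz, uniformly in $t$, and that $\int_0^T\!\int|v_t|\,d\rho_t\,dt<\infty$. Then $\rho_t$ is the image of $\rho_0$ under the flow of $v$.

*Proof of Lemma 4.1.* Integrals of continuous functions of quadratic growth are $\mathcal W_2$-continuous. By (4) and Grönwall's inequality, $Z_i$, $p_i$ and $\Delta_i$ therefore depend continuously on $(\tau,\nu)$, and they are bounded on bounded time intervals, uniformly in $s$.

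By (5), the velocities (2) are then continuous, locally Lipschitz and of linear growth. So $\omega_t\sim\tau_t$ and $\theta_t^s\sim\nu_t^s$.

On bounded time intervals, each neuron and its time derivative grow at most linearly in its Gaussian starting point. We may thus differentiate under expectations. In particular, $(t,z)\mapsto\mathbb E\,\sigma(z,\theta_t^s)$ is $C^1$, with derivatives locally bounded uniformly in $s$. Hence $\dot Z_i=\partial_tZ_i$ exists and solves

$$
\partial_s\dot Z_i=\alpha\,\mathbb E[\nabla_z\sigma]\,\dot Z_i+\alpha\,\mathbb E[\nabla_\theta\sigma\,\dot\theta_t^s],\qquad\dot Z_i(0)=0 .
$$

By the adjoint equation, $\partial_s(p_i^\top\dot Z_i)=\alpha\,\mathbb E[p_i^\top\nabla_\theta\sigma\,\dot\theta_t^s]$. Consequently,

$$
\begin{aligned}
\dot\Delta_i&=\beta\,\mathbb E[\nabla_\omega h\cdot\dot\omega_t]+\beta\,p_i(1)^\top\dot Z_i(1)\\
&=\beta\,\mathbb E[\nabla_\omega h\cdot\dot\omega_t]+\alpha\beta\int_0^1\mathbb E[p_i^\top\nabla_\theta\sigma\,\dot\theta_t^s]\,ds .
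\end{aligned}
$$

Multiply by $\Delta_i/n$, sum over $i$, and use (2). ∎

### C.2 Minimum Eigenvalue at Initialization

*Proof of Lemma 4.2.* Suppose that two distinct points of the support had inner product above $C_{\max}$. Small disjoint neighborhoods of them would both have positive mass, contradicting Assumption 3.1(b). So the support points are at mutual distance at least $\epsilon=\sqrt{2-2C_{\max}}$.

The open balls of radius $\epsilon/2$ around these points are disjoint and lie in a ball of radius $1+\epsilon/2$. Comparing volumes bounds their number by $(1+2/\epsilon)^d=N$.

Now take any distinct unit vectors $x_j$, and suppose that $c^\top Gc=0$. The $a$-component of $\nabla_\omega h$ gives

$$
\sum_jc_j\,\sigma_0(w\cdot x_j+b)=0\qquad\text{for all }w,b .
$$

Take the distributional Fourier transform in $b$. It shows that $\sum_jc_je^{\mathrm i\zeta w\cdot x_j}=0$ for every $w$ and every $\zeta\in\operatorname{supp}\widehat{\sigma_0}$.

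A Lipschitz function that is not affine is not a polynomial, so this support contains some $\zeta\ne0$. Distinct characters of $\mathbb R^d$ are linearly independent, so $c=0$. Thus $G$ is positive definite.

Finally, $\lambda_{\min}(G)$ is continuous on the compact set of configurations of at most $N$ unit vectors with pairwise inner products at most $C_{\max}$. It therefore has a positive minimum there. ∎

### C.3 Estimation of KL divergence

*Proof of Theorem 4.3.* Define

$$
\ell(t)=\beta\int_0^t\sqrt{2\widehat L(\tau_{t'},\nu_{t'})}\,dt',\qquad W(t)=\mathcal W_2(\tau_t,\tau_0)+\mathcal W_2(\nu_t,\nu_0).
$$

**Step 1: $\ell$ controls all movement.** Suppose that $W\le1$ on $[0,t]$. All second moments are then at most $C$, so (4) and Grönwall's inequality give $|Z_i|,|p_i|\le C$.

We have $\frac\beta n\sum_i|\Delta_i|\le\ell'$. By (5), every velocity in (2) therefore satisfies the growth condition of Lemma B.1 with $\kappa=C\ell'$. If $C\ell(t)<1$, the lemma bounds each KL divergence by $C\ell(t)^2$ and gives

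$$
|\omega_t-\omega_0|\le C\ell(t)(1+|\omega_0|),\qquad|\theta_t^s-\theta_0|\le C\ell(t)(1+|\theta_0|).
$$

At initialization the outer weight $u$ is centered and independent of $\bar w$. Hence $\mathbb E\,\sigma(z,\theta_0)=0$ for every $z$, and by (5),

$$
|\partial_sZ_i|=\alpha\,\big|\mathbb E[\sigma(Z_i,\theta_t^s)-\sigma(Z_i,\theta_0)]\big|\le C\ell(t).
$$

So $|Z_i(1)-x_i|\le C\ell(t)$. Put $g_i(t)=\nabla_\omega h(Z_i(1),\omega_t)$. Using (5) again,

$$
|g_i(t)-g_i(0)|\le C\ell(t)(1+|\omega_0|)^2 .
$$

In summary, there is a constant $C_*=C_*(d,\alpha,C_1)$ such that, whenever $W\le1$ on $[0,t]$ and $C_*\ell(t)<1$,

$$
W(t)\le C_*\ell(t),\qquad\max_i\|g_i(t)-g_i(0)\|_2\le C_*\ell(t), \tag{6}
$$

$$
\mathrm{KL}(\tau_t\|\tau_0)\le C_*\ell(t)^2,\qquad\sup_s\mathrm{KL}(\nu_t^s\|\nu_0^s)\le C_*\ell(t)^2 . \tag{7}
$$

**Step 2: the loss decays while $\ell$ is small.** Put $\ell_*=\min\{1,\sqrt{\Lambda/n}\}/(2C_*)$. Let $T\in(0,\infty]$ be the first time at which $W=1$ or $\ell=\ell_*$.

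The definition of $G$ gives $\|\sum_i\Delta_ig_i(0)\|_2\ge\sqrt\Lambda\,|\Delta|$. This remains true if inputs repeat: equal inputs have equal residuals, so merging their terms only increases the norm of the coefficient vector.

For $t\le T$, (6) now gives

$$
\|\dot\omega_t\|_2=\frac\beta n\Big\|\sum_i\Delta_ig_i(t)\Big\|_2\ge\frac\beta n\big(\sqrt\Lambda-\sqrt n\,C_*\ell_*\big)|\Delta|\ge\frac{\beta\sqrt\Lambda}{2n}|\Delta| .
$$

Since $|\Delta|^2=2n\widehat L$, Lemma 4.1 yields $\frac{d}{dt}\widehat L\le-\frac{\beta^2\Lambda}{2n}\widehat L$. This is the claimed decay up to time $T$.

**Step 3: the decay keeps $\ell$ small.** The initial network is zero, so $2\widehat L(\tau_0,\nu_0)\le1$. For $t\le T$,

$$
\ell(t)\le\beta\int_0^\infty e^{-\frac{\beta^2\Lambda}{4n}t'}dt'=\frac{4n}{\beta\Lambda}=\frac4{\Lambda\bar\beta}. \tag{8}
$$

Recall that $\Lambda\le C$. If $\beta\ge C_0(n/\Lambda)^{3/2}$ with $C_0$ large, the right side of (8) is less than $\ell_*$. Also $W(t)\le1/2$ by (6). Neither stopping condition can be reached, so $T=\infty$.

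Substituting (8) into (7) gives the KL bounds for any $C_{\rm KL}\ge16C_*$.

Finally, $\|\dot\omega_t\|_2+\sup_s\|\dot\theta_t^s\|_2\le C\ell'(t)$, which is integrable on $[0,\infty)$. So the neurons converge in $L^2$, uniformly in $s$. The limit has zero loss by continuity. ∎

### C.4 Generalization

*Proof of Theorem 4.4.* We use the finite-class argument of Blumer et al. (1987). Put $\epsilon=(N+\log(1/\delta))/n$.

By Lemma 4.2, the support of $\mu$ has at most $2^N$ subsets. A fixed subset of mass above $\epsilon$ misses the sample with probability at most $e^{-n\epsilon}$. So, with probability at least $1-2^Ne^{-n\epsilon}\ge1-\delta$, every subset that misses the sample has mass at most $\epsilon$.

The error set of an interpolant misses the sample, which proves the first inequality. The second follows from

$$
\min\{1,\epsilon\}\le\sqrt\epsilon\le\sqrt{N/n}+\sqrt{\log(1/\delta)/n}. \qquad∎
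$$

### C.5 Rademacher Complexity

Let $\eta_i$ be independent uniform signs, and let $\mathcal R_n(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_i\eta_if(x_i)$. This section uses three standard results.

- **Transport** (Talagrand, 1996). For every probability measure $\rho$, $\mathcal W_2^2(\rho,\gamma)\le2\,\mathrm{KL}(\rho\|\gamma)$.
- **Contraction** (Ledoux and Talagrand, 1991, Theorem 4.12, for the square function). If $U\subset\mathbb R^n$ is bounded and $\varphi$ is $L$-Lipschitz with $\varphi(0)=0$, then
$$\mathbb E\sup_{t\in U}\Big(\sum_i\eta_i\varphi(t_i)\Big)^2\le4L^2\,\mathbb E\sup_{t\in U}\Big(\sum_i\eta_it_i\Big)^2.$$
- **Margin bound** (Mohri et al., 2018, Theorem 5.8, with margin 1). For labels $\pm1$, with probability at least $1-\delta$, every interpolant in a fixed class $\mathcal F$ satisfies
$$L_{0-1}(f)\le2\mathcal R_n(\mathcal F)+\sqrt{\log(1/\delta)/(2n)}.$$

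Define the classes

$$
\begin{aligned}
\mathcal F_{\rm KL}(r)&=\{f_{\tau,\nu}:\ \mathrm{KL}(\tau\|\tau_0)\le r,\ \ \mathrm{KL}(\nu\|\nu_0)\le r\},\\
\mathcal F_\chi(D)&=\{f_{\tau,\nu}:\ \beta^2\chi^2(\tau\|\tau_0)\le D,\ \ \chi^2(\nu\|\nu_0)\le D\}.
\end{aligned}
$$

**Lemma C.1.** *For unit inputs and $r\le1$, $\mathcal R_n(\mathcal F_{\rm KL}(r))\le C\beta(\sqrt{r/n}+r)$.*

*Proof.* Let $(u,\bar w)$ have law $\rho$, where $u$ is a scalar or a vector. Put $\kappa=\mathrm{KL}(\rho\|\gamma)$ and $m=\mathbb E[u\mid\bar w]$.

Split $\kappa$ by the chain rule. Apply the transport inequality to the conditional law of $u$ and to the law of $\bar w$. This gives a standard Gaussian $\xi$, coupled to $\bar w$, such that

$$
\|m\|_2^2\le2\kappa,\qquad\|\bar w-\xi\|_2^2\le2\kappa .
$$

In particular, $\mathbb E[u\,\sigma_0(\bar w\cdot\bar z)]=\mathbb E[m\,\sigma_0(\bar w\cdot\bar z)]$ has norm at most $C(\sqrt\kappa+\kappa)(1+|z|)$.

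First take $\rho=\nu^s$. The integral of $\sqrt\kappa+\kappa$ over $s$ is at most $2\sqrt r$. Grönwall's inequality then gives $|Z_\nu(x,1)-x|\le C\sqrt r$.

Next take $\rho=\tau$. Since $\sigma_0$ is Lipschitz,

$$
\big|f_{\tau,\nu}(x)-\beta\,\mathbb E[m\,\sigma_0(\xi\cdot\bar x)]\big|\le C_1\beta\,\|m\|_2\,\big\|\bar w\cdot\bar Z_\nu(x,1)-\xi\cdot\bar x\big\|_2\le C\beta r .
$$

By Cauchy–Schwarz,

$$
\sum_i\eta_if_{\tau,\nu}(x_i)\le\beta\sqrt{2r}\,\Big\|\sum_i\eta_i\sigma_0(\xi\cdot\bar x_i)\Big\|_{L^2(\gamma)}+Cn\beta r .
$$

The norm on the right does not depend on $(\tau,\nu)$, and its square has mean at most $Cn$. ∎

**Lemma C.2.** *For unit inputs, $\mathcal R_n(\mathcal F_\chi(D))\le Ce^{CD}\sqrt{D/n}$.*

*Proof.* If $\int\psi\,d\gamma=0$, then Cauchy–Schwarz gives

$$
\Big|\int\psi\,d\rho\Big|^2\le\chi^2(\rho\|\gamma)\int|\psi|^2\,d\gamma . \tag{9}
$$

This applies to linear combinations of the functions $\sigma(z,\cdot)$, and to those of the functions $h(z,\cdot)$. With Grönwall's inequality, it shows that the trajectories $Z_\nu(x_i,\cdot)$ are bounded uniformly over the class.

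Fix the inputs, and define

$$
S_\nu(s)=\sum_i\eta_i\bar Z_\nu(x_i,s),\qquad q(s)=\mathbb E_\eta\sup_\nu|S_\nu(s)|^2,
$$

$$
Q_s(\bar w)=\sup_\nu\Big(\sum_i\eta_i\sigma_0\big(\bar w\cdot\bar Z_\nu(x_i,s)\big)\Big)^2 .
$$

The suprema are measurable, since they can be taken over a countable dense set of trajectories. We have $q(0)=2n$, and the last coordinate of $S_\nu$ gives $q(s)\ge n$. Contraction, applied to $\sigma_0-\sigma_0(0)$, yields

$$
\mathbb E_\eta Q_s(\bar w)\le2n\sigma_0(0)^2+8C_1^2|\bar w|^2q(s)\le C(1+|\bar w|^2)\,q(s). \tag{10}
$$

Integrate the ODE, and then use (9) and Cauchy–Schwarz in the depth variable:

$$
|S_\nu(s)-S_\nu(0)|^2\le\alpha^2D\int_0^s\!\!\int|u|^2Q_{s'}(\bar w)\,d\gamma\,ds' .
$$

By (10), $q(s)\le4n+CD\int_0^sq$. Hence $q(1)\le4ne^{CD}$. Applying (9) and (10) to the output layer gives

$$
\mathbb E_\eta\sup_f\Big(\sum_i\eta_if(x_i)\Big)^2\le D\int a^2\,\mathbb E_\eta Q_1(\bar w)\,d\gamma\le CD\,ne^{CD}. \qquad∎
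$$

*Proof of Theorem 4.5.* Put $\widehat\tau=(1-1/\beta)\tau_0+\tau_y/\beta$. For fixed $\nu$, the network is affine in $\tau$ and vanishes at $\tau_0$. Therefore

$$
f_{\widehat\tau,\nu_y}=y,\qquad\mathrm{KL}(\widehat\tau\|\tau_0)\le\chi^2(\widehat\tau\|\tau_0)=\beta^{-2}\chi^2(\tau_y\|\tau_0).
$$

By comparison with this interpolant, a minimizer in (i) lies in $\mathcal F_{\rm KL}(D/\beta^2)$, and a minimizer in (ii) lies in $\mathcal F_\chi(D)$. Apply the margin bound with Lemma C.1 or Lemma C.2. Exact minimization is not needed: the same bounds hold for any interpolant whose cost is at most that of $(\widehat\tau,\nu_y)$. ∎

### C.6 A Counterexample

*Proof of Proposition 4.6.* Put $M=2n$ and $R=M^2$. Let $x_j=(\cos(j/M),\sin(j/M),0)$ for $1\le j\le M$, and fix signs $y_j$. Write $e_1,e_2,e_3$ for the standard basis. The teacher will spread the points out, write each label faintly in the third coordinate, and then amplify it.

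**First and last thirds of the depth.** Let $\lambda^2=\frac14\log M$. In coordinates $(u,w,b)$, let $\nu_y^s$ be the equal mixture of the six Gaussians $\mathcal N(\pm\lambda(e_k,e_k,0),I)$, $k=1,2,3$.

This measure is symmetric under $\theta\mapsto-\theta$, so the cosine part of $\sigma$ averages to zero. The ODE becomes $\partial_sz=24\lambda^2z$. Each of these two stages thus multiplies $z$ by $e^{8\lambda^2}=R$.

We have $\chi^2(\mathcal N(c,I)\|\gamma)=e^{|c|^2}-1$. By convexity, each such layer has $\chi^2\le e^{2\lambda^2}=\sqrt M$.

**Middle third.** For $s\in[\frac13,\frac23]$, we prescribe the trajectories $z_j(s)=Rx_j+(3s-1)y_je_3/R$. For standard Gaussian $\bar w$, put

$$
H_{ij}(s)=\mathbb E[\cos(\bar w\cdot\bar z_i)\cos(\bar w\cdot\bar z_j)]=\tfrac12e^{-|z_i-z_j|^2/2}+\tfrac12e^{-|\bar z_i+\bar z_j|^2/2}.
$$

We have $|z_i-z_j|\ge M/2$ for $i\ne j$, and $|\bar z_i+\bar z_j|\ge R$ for all $i,j$. So the entries of $H-\frac12I$ lie in $[0,e^{-M^2/8}]$. For large $M$, the solution of $Hc=\frac3{\alpha R}(y_j)_j$ therefore satisfies $\max_j|c_j|\le1/R$.

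The function $m_s(\bar w)=\sum_jc_j\cos(\bar w\cdot\bar z_j)$ is even and bounded by 1. Let $\nu_y^s$ be the law of $(u+m_s(\bar w)e_3,\bar w)$, where $(u,\bar w)\sim\gamma$. Its $\chi^2$ divergence from $\gamma$ is $\mathbb E\,e^{m_s^2}-1\le e-1$.

Since $m_s$ is even, the linear part of $\sigma$ averages to zero. The vector field at $z_j$ is $\alpha(Hc)_je_3=3y_je_3/R$, so the prescribed trajectories solve the ODE.

**Output layer.** The three stages give $Z_{\nu_y}(x_j,1)=R^2x_j+y_je_3$. Let $\tau_y$ be the equal mixture of $\mathcal N(\pm(1,e_3,0),I)$. Then $\int h(z,\omega)\,d\tau_y=z\cdot e_3$ and $\chi^2(\tau_y\|\tau_0)\le e^2-1$.

The teacher therefore outputs $y_j$ at $x_j$, and $D\le\sqrt M+9\le2\sqrt n$ for large $n$.

**Lower bound.** Draw the signs uniformly and independently. At least half of the $2n$ points are absent from the sample. Given the sample, the label of each absent point is independent of the learned function, so $yf\le0$ there with probability at least $1/2$. Averaged over the signs, $\mathbb E\,\mu\{yf\le0\}\ge1/4$. Some choice of signs attains this bound. ∎
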